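# Simultaneous Standardization of Rectangular Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Olshen and Rajaratnam standardize the rows and columns of an array in turn, and report that treating them simultaneously fails. We ask whether some choice of centers and positive scales nonetheless gives $(X_{ij}-a_i-b_j)/(\tau_i\gamma_j)$ row and column means 0 and standard deviations 1. Arrays have at least three rows and three columns. If no $2\times2$ subarray is additive, the answer is yes up to one row and one column: all means vanish, all rows but at most one share a standard deviation, and so do all columns but at most one. The exceptions are needed, since in every shape an open set of arrays cannot be standardized in this way to arbitrary accuracy.

We then take a standard Gaussian array $N$ whose smaller dimension $m$ grows faster than the logarithm of the larger. With probability tending to one, for all real $\alpha,\beta$ and all positive $r,s$ at once, every such standardization of $\alpha_i+\beta_j+r_is_jN_{ij}$, scaled to mean square 1, is within $O(m^{-1/4})$ of $N$ in root mean square. The exponent is sharp. If the larger dimension is at most a small multiple of $m^{3/2}$, a standardization without exceptions exists. An example shows that successive standardization can instead turn such row and column effects into a rank one pattern.

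*Key words:* rectangular arrays, simultaneous standardization, matrix scaling, spatial median.

*AMS subject classifications:* 62H05, 60B20, 65F35.

## 1. Introduction

This paper grows out of the work of Olshen and Rajaratnam [1], [2] on Efron's algorithm, which standardizes the rows of an array $X$, then its columns, and repeats. The purpose is to remove differences of background and scale among genes and among subjects. The target is a *doubly standardized* array, one whose rows and columns all have mean 0 and standard deviation 1.

In [1] the authors also try subtracting both sample means and dividing by both sample standard deviations at once. Their simulations of that iteration do not converge. But sample means and standard deviations are only one choice. We ask whether there are *any* real $a_i,b_j$ and positive $\tau_i,\gamma_j$ for which

$$Z_{ij}=\frac{X_{ij}-a_i-b_j}{\tau_i\gamma_j}\tag{1}$$

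is doubly standardized, and whether such a $Z$ is free of the row and column effects in $X$.

When no $2\times 2$ subarray of $X$ is additive, at most one row and one column stand in the way (Theorem 4.1). That is best possible. In fact no algorithm whose iterates have the form (1) can converge to a doubly standardized array for almost every $X$, in any shape (Theorem 4.2). When $X$ comes from applying row and column effects to a sufficiently noise-like array, the standardization recovers that array, with an error bound that does not depend on the effects. Under a further restriction on either the shape or the scales, exact standardization is possible (Theorems 4.3 and 4.4).

The closest earlier work is that of Hastie, Mazumder, Lee and Zadeh [3]. They proposed the equations that make (1) doubly standardized, allowing missing entries, along with the iteration implemented in the R function `biScale`. To our knowledge the solvability of these equations has not been studied. Centering alone is the two-way analysis of variance. Scaling alone, for an array without zeros, is Sinkhorn's theorem [4] applied to the squared entries, and Theorem 4.1 is a counterpart with centering.

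Ten Berge and Kiers [5] found a rank one obstruction for the simpler procedure that centers rows and scales columns. Landa and coauthors [6], [7] estimate scales that equalize the noise in a large matrix. They allow strong low rank signals, which we do not, and they do not seek exact double standardization. None of our arguments uses the convergence results of [1] or [2].

## 2. Preliminaries

Throughout, $X$ is a real $I\times J$ array and $m=\min(I,J)\ge3$. With only two rows every standardized column is $\pm(1,-1)^T$, so for odd $J$ no doubly standardized array would exist.

For a vector or an array, $\|\cdot\|$ is the **root mean square** of the entries, which we call its *size*. Standard deviations are sizes of centered vectors. For an $I\times J$ array $Y$, let $\sigma(Y)$ be its largest singular value divided by $\sqrt{IJ}$, so that $\|Yy/J\|\le\sigma(Y)\|y\|$. An array is *centered* if all its row and column means are 0, and *additive* if it has the form $a_i+b_j$.

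An array (1) with positive scales is a *transform* of $X$. A doubly standardized transform is a *solution*. A *near solution* is a centered transform with $\|Z\|=1$ in which all rows but at most one attain the largest row size, and likewise for columns. A row or column that falls short is *exceptional*.

A near solution without exceptions is a solution. In any near solution the unexceptional rows have squared size between $1$ and $I/(I-1)$, and similarly for columns. In particular every row and column has squared size at most 2.

The *tetrads* of $X$ are the numbers $X_{ij}-X_{il}-X_{kj}+X_{kl}$ with $i\ne k$ and $j\ne l$. We say that $X$ is in *general position* if none vanishes, that is, if no $2\times2$ subarray is additive. Almost every array has this property.

The scales determine the centered transform. Let $P$ be the orthogonal projection onto vectors with sum zero, in either dimension, and put $A_\tau=P\,\mathrm{diag}(\tau)P$. If $\tau\ge0$ has at most one zero coordinate, then $A_\tau$ is positive definite on the range of $P$, where we take its inverse. Now $PYP=0$ exactly when $Y$ is additive. So a centered $Z$ satisfies $X_{ij}=a_i+b_j+\tau_i\gamma_jZ_{ij}$ for some $a,b$ if and only if

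$$PXP=A_\tau ZA_\gamma .\tag{2}$$

Thus positive $\tau,\gamma$ give exactly one centered transform $Z(\tau,\gamma)$, which is continuous in $(X,\tau,\gamma)$.

Write $u_i=1/\tau_i$ and $v_j=1/\gamma_j$. For a centered transform the residuals $E_{ij}=X_{ij}-a_i-b_j$ satisfy $\sum_ku_kE_{kj}=0=\sum_lv_lE_{il}$. Hence $E_{ij}$ is the average of $E_{ij}-E_{il}-E_{kj}+E_{kl}$ over $(k,l)$ with weights proportional to $u_kv_l$. If $d_{\max}$ is the largest absolute tetrad of $X$, it follows that

$$|Z_{ij}|\le u_iv_j\,d_{\max}.\tag{3}$$

## 3. Background and Motivation

The simultaneous iteration of [1] repeats the map $T$ given by (1) with the sample means as centers and the sample standard deviations as scales. It satisfies $T(tX)=T(X)/t$ for $t>0$. If the iterates from $X$ converge to $L\neq0$, those from $tX$ approach $tL$ and $L/t$ alternately. Each ray therefore holds at most one starting point with a nonzero limit, and such points form a null set. This failure comes from homogeneity, and says nothing about whether good centers and scales exist.

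The obstacle to existence is geometric. Fix $\gamma$. For a solution, the points $A_\gamma^{-1}PX_{i\cdot}$ equal a common center plus $\tau_iZ_{i\cdot}$, where the vectors $Z_{i\cdot}$ have equal lengths and sum zero. So the center is a spatial median of the points, and the $\tau_i$ are proportional to the distances from it. The problem is thus a two-sided relative of the location and scale equations of Hettmansperger and Randles [8] and of Feng, Zou and Wang [9]. It is classical that a spatial median can fall on a data point. That point would need scale zero, which suggests allowing one exceptional row and one exceptional column.

To ask what standardization removes, we suppose that

$$X_{ij}=\alpha_i+\beta_j+r_is_jN_{ij},\qquad r_i,s_j>0,\tag{4}$$

and compare $Z$ with $N$. The additive effects do not change the set of transforms. The scales do change it, in contrast with Sinkhorn's theorem, and they may range over arbitrarily many orders of magnitude.

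## 4. Existence and Rates

***Existence up to one row and one column.*** We first show that a row with a very large scale must be small. Let $X$ be in general position, and let $\Lambda$ be the ratio of its largest to its smallest absolute tetrad. Take any transform $Z$, put $Z_{\max}=\max|Z_{ij}|$, and order rows and columns by increasing scale. For $i,j\ge2$ the tetrad on rows $1,i$ and columns $1,j$ is

$$d_{ij}=\tau_i(\gamma_jZ_{ij}-\gamma_1Z_{i1})-\tau_1(\gamma_jZ_{1j}-\gamma_1Z_{11}).$$

Thus $|d_{ij}|\le\Lambda|d_{22}|\le4\Lambda Z_{\max}\tau_2\gamma_2$. Division by $\tau_i\gamma_j$ gives

$$\Big|Z_{ij}-\frac{\gamma_1}{\gamma_j}Z_{i1}\Big|\le 6\Lambda Z_{\max}\frac{\tau_2}{\tau_i}.$$

Since $\sum_j\gamma_1/\gamma_j\ge1$, summing over $j$ bounds $|Z_{i1}|$ by $|\sum_jZ_{ij}|$ plus $J-1$ times the right side. Therefore, with $\tau_{(2)}$ the second smallest row scale,

$$\max_j|Z_{ij}|\le 6\Lambda JZ_{\max}\frac{\tau_{(2)}}{\tau_i}+\Big|\sum_jZ_{ij}\Big|.\tag{5}$$

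This is trivial for the row of smallest scale, so it holds for all rows. Columns satisfy the analogous bound.

Next we use the fixed point argument for variational inequalities [10]. Fix $0<\delta\le1$ and $0<\eta<\delta/(6\Lambda(IJ)^{3/2})$. Let $\mathcal K$ be the compact convex set of $(\tau,\gamma)$ with $\sum\tau_i=\sum\gamma_j=1$ and all coordinates at least $\eta$. Let $F(\tau,\gamma)\in\mathbb R^{I+J}$ list the row sizes and column sizes of $Z(\tau,\gamma)$.

By Brouwer's theorem, the map sending $x\in\mathcal K$ to the point of $\mathcal K$ nearest $x+F(x)$ has a fixed point. There $\langle F(x),x'-x\rangle\le0$ for all $x'\in\mathcal K$. Moving a little weight from one coordinate to another shows that every row with $\tau_i>\eta$ has the largest row size, and likewise for columns.

The row of largest scale has $\tau_i\ge1/I>\eta$, so its size is at least $Z_{\max}/\sqrt J$. Also $Z_{\max}>0$, because $X$ is not additive. By (5),

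$$\tau_{(2)}\ge\frac1{6\Lambda IJ^{3/2}}>\frac\eta\delta .$$

Only the row of smallest scale can therefore have $\tau_i=\eta$, and the same holds for columns. Multiplying $\tau$ by a constant makes $\|Z\|=1$. We have proved the following.

**THEOREM 4.1.** *Every array in general position has a near solution. Given $0<\delta\le1$, it can be chosen so that an exceptional row has scale at most $\delta$ times that of every other row, and likewise for an exceptional column.*

***The exceptions are needed.*** Call distinct points $x_1,\dots,x_I$ in the plane a *star* if $x_1=0$ and:

- for odd $I$, the others come in pairs $\pm x$;
- for even $I$, the points $x_2,x_3,x_4$ form an equilateral triangle centered at 0, and the rest come in pairs $\pm x$.

Take a star, and take points $y_1,\dots,y_J$ that are distinct and not collinear. Rotate the latter so that no $y_j-y_l$ is orthogonal to any $x_i-x_k$, for $j\ne l$ and $i\ne k$. Then $X^*_{ij}=\langle x_i,y_j\rangle$ is in general position.

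We claim that (2) cannot hold for $X^*$ with a centered $Z$ whose rows all have the same positive size, even if $\tau,\gamma\ge 0$ are each allowed one zero coordinate.

Suppose it does, and rescale so that the rows $z_i$ are Euclidean unit vectors. Subtract row 1 of $X^*$ from row $i$ and apply $A_\gamma^{-1}P$. This gives

$$w_i:=\tau_iz_i-\tau_1z_1=Lx_i,\qquad\text{where } Lx=A_\gamma^{-1}P\big(\langle x,y_j\rangle\big)_j .$$

The linear map $L$ is injective because the $y_j$ are not collinear. For $i\ge2$ let $e_i$ be the unit vector along $w_i$. Pairs $\pm x$ contribute zero to $\sum e_i$. The triangle, if present, gives three coplanar unit vectors separated by angles $\phi_k\in(0,\pi)$ with sum $2\pi$. Their sum has squared length

$$3+2\sum_k\cos\phi_k=1-8\prod_k\cos(\phi_k/2)<1.$$

So $\sum_{i\ge2}e_i$ has length less than 1.

On the other hand, $\langle e_i-z_i,w_i\rangle\ge0$ and $\langle e_i-z_i,z_i\rangle\le0$, so $\tau_1\langle e_i-z_i,z_1\rangle\le0$. If $\tau_1=0$, then $e_i=z_i$. In either case $\langle e_i,z_1\rangle\le\langle z_i,z_1\rangle$. Since $\sum_{i\ge2}z_i=-z_1$, we get $\langle\sum_{i\ge2}e_i,z_1\rangle\le-1$. This contradiction proves the claim.

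Now suppose that arrays $X^n\to X^*$ had transforms $Z^n$ whose row and column means tend to 0 and whose standard deviations tend to 1. By (5), the vectors $\tau^n/\tau^n_{(2)}$ and $\gamma^n/\gamma^n_{(2)}$ are bounded. Along a subsequence they converge to $\tau$ and $\gamma$, each with at most one zero, and $Z^n$ converges to a doubly standardized $Z$. Then

$$\frac{PX^nP}{\tau^n_{(2)}\gamma^n_{(2)}}\longrightarrow A_\tau ZA_\gamma\ne0 .$$

The numerator tends to $PX^*P\neq0$, so the denominator has a finite positive limit. Absorbing this limit in $\tau$ contradicts the claim.

Finally, if $I,J\ge4$, both families of points can be stars that are not collinear. The claim then applies to the transpose of $X^*$ too. This establishes the next result.

**THEOREM 4.2.** *For all $I,J\ge3$ there are a nonempty open set of arrays and a number $\eta>0$ with this property: every transform of every array in the set has a row or column whose mean differs from 0, or whose standard deviation differs from 1, by at least $\eta$. If $I,J\ge4$, there is an array in general position all of whose near solutions have both an exceptional row and an exceptional column.*

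***A bound on the centering term.*** We turn to (4). The centers contribute $u_iv_j(a_i+b_j)$ to (1), and we must control this term without knowing the scales. Positivity alone makes that possible.

Consider any array $R_{ij}=\xi_iv_j+u_i\zeta_j$ with $u,v$ positive. Suppose that each row and column has size at most $H$, and that the vectors $f$ of row means and $g$ of column means have size at most $\rho$. Let $\mu$ be the grand mean. We claim that

$$\|R\|^2\le6H\rho+2\big(H^2|\mu|\big)^{2/3}.\tag{6}$$

Rescale $u$ and $v$ to have mean 1. Then

$$R_{ij}=f_iv_j+u_ig_j-\mu u_iv_j.\tag{7}$$

The vectors $Rv/J$ and $R^Tu/I$ are convex combinations of columns and of rows, so they have size at most $H$. Put $w=u^TRv/(IJ)$. Multiplying (7) by $R_{ij}$ and averaging gives $\|R\|^2\le2H\rho+|\mu w|$.

By symmetry assume $x:=\|u\|\le\|v\|$, and note that $|w|\le Hx$. Multiplying (7) by $u_iv_j$ and averaging gives

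$$|\mu|\le\frac{\rho}{\|u\|}+\frac{\rho}{\|v\|}+\frac{|w|}{\|u\|^2\|v\|^2}\le\frac{2\rho}x+\frac H{x^3}.$$

If $|\mu|\le4\rho/x$, then $|\mu w|\le4H\rho$. Otherwise $x^3\le2H/|\mu|$, and $|\mu w|\le2^{1/3}(H^2|\mu|)^{2/3}$. This proves (6).

***Recovery.*** Fix $\theta=10^{-6}$. For $\kappa>0$ and $m^{-1/2}\le\epsilon\le1$, call $N$ *$(\epsilon,\kappa)$-regular* if both it and its transpose satisfy the following conditions.

- **(R1)** No entry is zero, and each row has size at most 2.
- **(R2)** We have $\sigma(N)\le\epsilon$ and $\sigma\big((N_{ij}^2-1)_{ij}\big)\le\epsilon^{1/2}$, and the grand mean of $N$ has absolute value at most $\epsilon^{3/2}$.
- **(R3)** Any combination of three rows whose squared coefficients sum to 1 has at most $\theta J/2$ coordinates in $(-\kappa,\kappa)$.
- **(R4)** For every $i$ and every real $t$, the vector $\sum_{k\ne i}N_{k\cdot}-tN_{i\cdot}$ has at least $J/4$ coordinates of each sign with absolute value at least $\frac1{10}\sqrt{I+t^2}$.

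Let $N$ be regular, let $X$ be as in (4), and let $Z$ be any near solution. We show in three steps that $\|Z-N\|^2\le C\epsilon$. The constants $C$ depend only on $\kappa$ and may change from line to line. We may assume that $\epsilon$ is small, and hence $m$ large, since otherwise the bound is trivial.

Absorb $\alpha,\beta$ into $a,b$, and put $p_i=r_iu_i$ and $q_j=s_jv_j$. Then

$$Z=M-R,\qquad M_{ij}=p_iq_jN_{ij},\qquad R_{ij}=u_iv_j(a_i+b_j).$$

Inequality (6) applies to every subarray of $R$.

*Step 1: if $p_*$ and $q_*$ are the third largest coordinates of $p$ and $q$, then $p_*q_*\le C$.*

Let $p_0$ be the $\lceil\theta I\rceil$-th largest coordinate of $p$, and $q_0$ the $\lceil\theta J\rceil$-th largest coordinate of $q$. Take the three rows with largest $p_i$. As $R$ has rank at most 2, there are coefficients with $\sum\lambda_i^2=1$ and $\sum\lambda_iR_{i\cdot}/p_i=0$. Hence

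$$q_j\sum_i\lambda_iN_{ij}=\sum_i\lambda_iZ_{ij}/p_i .$$

The right side has size at most $\sqrt6/p_*$. By (R3), the left side has at least $\theta J/2$ coordinates of absolute value at least $\kappa q_0$. So $p_*q_0\le C$, and likewise $p_0q_*\le C$. It remains to bound $p_0q_0$ below.

Suppose that $3p_0q_0\le\sqrt\theta$. Delete the $\lceil\theta I\rceil-1$ rows with largest $p_i$ and the $\lceil\theta J\rceil-1$ columns with largest $q_j$. On what remains:

- $Z$ has squared size at least $1-4\theta$, and its rows and columns have size at most $3/2$;
- each row and column mean of $Z$ is at most $2\sqrt\theta$ in absolute value, by Cauchy–Schwarz on the deleted entries;
- the rows and columns of $M$ have size at most $\sqrt\theta$.

So $R$ has size at least $0.99$ there. But (6), with $H=2$ and $\rho,|\mu|\le3\sqrt\theta$, bounds its squared size by $0.15$. This contradiction completes Step 1.

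*Step 2: $p$ and $q$ are nearly constant.*

Return to the full array, and delete only the two rows with largest $p_i$ and the two columns with largest $q_j$. Call the remaining index sets $\mathcal I$ and $\mathcal J$, and denote restriction to them by a prime. By trading a constant factor between $\tau$ and $\gamma$, we arrange that all coordinates of $p'$ and $q'$ are at most $C$.

Since $Z$ is centered, the vectors of row and column means of $Z'$ have size at most $C/m\le C\epsilon^2$. Those of $M'$ have size at most $C\epsilon$, by (R2). All rows and columns of $Z'$ and $M'$ have size at most $C$. Let $\mu$ now denote the grand mean of $M'$, and define $D>0$ by

$$D^2=\epsilon+|\mu|^{2/3}.$$

Then $D\le C\epsilon^{1/3}$ is small, and (6) gives $\|R'\|\le CD$.

The vector of row sizes of $Z'$ differs from the vector $1$ by a vector of size at most $C\epsilon$. Indeed, the deleted entries and a possible exceptional row contribute $O(1/m)$ to its mean square, and the other rows of $Z$ have size $1+O(1/I)$. So the vector $h$ of row sizes of $M'$ satisfies $\|h-1\|\le CD$. Moreover

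$$h_i^2=p_i^2\big(\|q'\|^2+e_i\big),\qquad e_i=\frac1{J-2}\sum_{j\in\mathcal J}(N_{ij}^2-1)q_j^2,$$

and $\|e\|\le C\epsilon^{1/2}\le CD$ by (R2). Since $h_i\le C$, and $|x-1|\le|x^2-1|$ for $x\ge0$, we obtain

$$\big\|\,\|q'\|p'-1\big\|\le CD,\qquad\text{and likewise}\qquad\big\|\,\|p'\|q'-1\big\|\le CD .$$

In particular $\|p'\|\|q'\|\ge1/2$, so both factors are bounded above and below. Trade a further bounded factor to make $\|q'\|=1$. We keep this normalization from now on. The coordinates of $p'$ and $q'$ are still at most $C$, and

$$\|p'-1\|+\|q'-1\|\le CD.\tag{8}$$

*Step 3: $D^2\le C\epsilon$.*

Write

$$p'^TN'q'=1^TN'1+(p'-1)^TN'q'+1^TN'(q'-1).$$

By (R1), (R2) and (8), $|\mu|\le C(\epsilon^{3/2}+\epsilon D)\le C\epsilon D$. Thus $D^2\le\epsilon+C(\epsilon D)^{2/3}$, which forces $D^2\le C\epsilon$.

Since $p_iq_j-1=(p_i-1)q_j+(q_j-1)$, condition (R1) and (8) give $\|M'-N'\|\le CD$. Hence $\|Z'-N'\|\le CD$. The deleted rows and columns add $O(1/m)$ to the squared size of $Z-N$. Therefore $\|Z-N\|^2\le C\epsilon$.

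***Removing the exceptions.*** Put $K_r=\max r_i/\min r_i$, and define $K_s$ similarly. Suppose that

$$\min(I,K_r^2)\le c\,\epsilon^{-3}\tag{9}$$

for a small constant $c=c(\kappa)$. This forces $\epsilon$ to be small. We show that in every near solution, for every row $i$,

$$u_i\le\frac{C_1}{\sqrt I}\,U_i,\qquad\text{where } U_i=\sum_{k\in\mathcal I\setminus\{i\}}u_k ,\tag{10}$$

with $C_1$ depending only on $\kappa$.

The column centers cancel in

$$\frac{Z_{kj}}{u_k}-\frac{Z_{ij}}{u_i}=q_j(r_kN_{kj}-r_iN_{ij})-(a_k-a_i)v_j .$$

Multiply by $u_k$ and sum over $k\in\mathcal I\setminus\{i\}$. With $t=r_iU_i$ and some real $\ell$, the result is

$$\sum_kZ_{kj}-\frac{U_i}{u_i}Z_{ij}=q_j\Big(\sum_kp_kN_{kj}-tN_{ij}\Big)+\ell v_j .$$

We compare the sizes of the two sides on $\mathcal J$. The sum on the left is minus the sum of at most three rows of $Z$, so the left side has size at most $C(1+U_i/u_i)$.

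Let $g$ be the vector in (R4). By (R1), (R2), (8) and Step 3, the expression in parentheses differs from $g$ by a vector of size at most $C(1+I\epsilon^{3/2})$. At least $J/4$ coordinates satisfy $\ell g_j\ge0$ and $|g_j|\ge\frac1{10}\sqrt{I+t^2}$. At most $2+C\epsilon J\le J/8$ of them lie outside $\mathcal J$ or have $q_j<1/2$. On the others, $|q_jg_j+\ell v_j|\ge|g_j|/2$ because $v_j>0$. Hence

$$\sqrt{I+t^2}\le C\big(1+U_i/u_i+I\epsilon^{3/2}\big).$$

By (8), $t=\sum_k(r_i/r_k)p_k\ge I/(2K_r)$. So (9) gives $I\epsilon^{3/2}\le2\sqrt c\,\sqrt{I+t^2}$. For small $c$ the first and third terms on the right can be absorbed on the left, and (10) follows.

Assume also the column version of (9), and suppose first that $X$ is in general position. Apply Theorem 4.1 with $\delta=1/\max(I,J)$. An exceptional row would have $u_i\ge\sum_{k\ne i}u_k$, contrary to (10), since $I\ge\epsilon^{-2}$ is large. An exceptional column is excluded in the same way. So $X$ has a solution.

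General position can now be dropped. By (R1) each tetrad is a nonzero polynomial in $(r,s)$. Thus $(r,s)$ is a limit of scales that give general position, and after halving $c$ the preceding argument applies to them. For the resulting solutions, $u_k=p_k/r_k$ stays bounded on $\mathcal I$. By (10) all the $u_i$ stay bounded, and so do all the $v_j$. Each row and column of a solution has an entry of absolute value at least 1, so (3) keeps $u$ and $v$ away from zero. A subsequence of the scales converges, and by (2) the limit gives a solution for $X$. We summarize.

**THEOREM 4.3.** *For each $\kappa>0$ there are $C,c>0$ with the following property. Let $N$ be $(\epsilon,\kappa)$-regular, and let $X$ be given by (4), with any real $\alpha,\beta$ and any positive $r,s$.*

*(i) Every near solution satisfies $\|Z-N\|^2\le C\epsilon$.*

*(ii) If $\min(I,K_r^2)$ and $\min(J,K_s^2)$ are at most $c\epsilon^{-3}$, then $X$ has a solution.*

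***Gaussian arrays.*** Let $N$ have independent standard normal entries, and let $m/\log\max(I,J)\to\infty$. We use three published facts.

- The singular values of a $k\times n$ standard Gaussian matrix, $k\le n$, all lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [11].
- An $I\times J$ matrix of independent entries with mean zero and bounded fourth moments has expected largest singular value $O(\sqrt I+\sqrt J)$ [12].
- For $n$ independent, identically distributed points in dimension at most 3, the chance that the frequency of some closed half-space differs from its probability by more than $\eta$ is at most $8(n+1)^4e^{-n\eta^2/32}$. This is the Vapnik–Chervonenkis inequality [13, Chapters 12–13].

Take $\epsilon=3m^{-1/2}$ and $\kappa=\theta/4$. Each regularity condition then holds with probability tending to 1.

For (R1), use the chi-square tail and a union bound. For (R2), use the first fact, the second with Markov's inequality, and the variance $1/(IJ)$ of the grand mean.

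For (R3), apply the third fact with $\eta=\theta/8$ to the columns of each triple of rows. The slab in question has probability at most $\kappa$, and its complement consists of two half-spaces. For (R4), apply the same fact, for each $i$, to the pairs $(\sum_{k\ne i}N_{kj},N_{ij})$. The half-planes in question have probability greater than $0.4$. The union over rows or triples costs a factor of at most $I^3$, which our growth condition absorbs. The transpose is treated in the same way.

It remains to see that the rate is attained. By symmetry let $I=m$, so that (9) and (10) hold for all scales once $m$ is large. Put $k=\lfloor\sqrt I/(2C_1)\rfloor$. Set $r_i=I^{-2}$ for $i\le k$, and let all other $r_i$ and all $s_j$ equal 1. Then $X$ is almost surely in general position, so near solutions exist. For any of them, (10) gives $\sum_{i\le k}u_i\le\frac12\sum_{l\in\mathcal I}u_l$, and hence

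$$\sum_{i\le k}u_i\le\sum_{l\in\mathcal I,\ l>k}u_l\le CI .$$

So $p_i\le C/I$ for $i\le k$. On these rows and the columns of $\mathcal J$, the array $Z$ therefore differs from $-R$ by an array of size at most $C/I$.

With probability tending to 1, the first $k$ rows of $N$ form a matrix whose singular values are all at least $\sqrt J/2$. Its squared Frobenius distance from any matrix of rank at most 4 is then at least $(k-4)J/4$. One such matrix equals $-R$ on $\mathcal J$ and $N$ on the other two columns. It follows that $\|Z-N\|^2\ge k/(8I)$ for large $I$. Together with Theorem 4.3, this proves our last theorem.

**THEOREM 4.4.** *Let $N$ have independent standard normal entries, let $m/\log\max(I,J)\to\infty$, and let $X$ be given by (4). There are absolute constants $C,c>0$ such that, with probability tending to 1, the following hold.*

*(i) For all $\alpha,\beta,r,s$, every near solution satisfies $\|Z-N\|\le Cm^{-1/4}$.*

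*(ii) A solution exists for all $\alpha,\beta,r,s$ with $\min(I,K_r^2)\le cm^{3/2}$ and $\min(J,K_s^2)\le cm^{3/2}$. In particular, if $\max(I,J)\le cm^{3/2}$, one exists whatever the effects.*

*(iii) For some nonrandom $r,s$, near solutions exist and all of them satisfy $\|Z-N\|\ge cm^{-1/4}$.*

## 5. Illustrations

***A multiplication table.*** Let $I$ be odd. Take the star of points $(k,0)$ with integer $|k|\le(I-1)/2$, and take $y_j=(j,j^2)$. No rotation is needed. Up to the order of the rows and an additive array, $X^*$ is the table $X_{ij}=ij$. So neither this table nor any array close to it has a solution.

***Two solutions.*** Let $I=J=n$, and choose $\tau,\gamma$ close to the vector 1, with $P\tau$ and $P\gamma$ linearly independent. On the range of $P$ take the polar decomposition $A_\gamma^{-1}A_\tau=SO^T$, and extend $S$ and $O$ by zero. Since $OO^T=O^TO=P$, the array $Z=nO/\sqrt{n-1}$ is doubly standardized.

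The array $X=A_\tau ZA_\gamma$ is a multiple of $A_\gamma SA_\gamma$, so it is symmetric and also equals $A_\gamma Z^TA_\tau$. By (2), both $Z$ and $Z^T$ are solutions. They differ. Otherwise $O$, being symmetric, orthogonal and near the identity, would be the identity, and $A_\tau$ and $A_\gamma$ would commute. But their commutator is $P(\gamma\tau^T-\tau\gamma^T)P/n\ne0$.

***Comparison with successive standardization.*** Let $I$ and $J$ be multiples of 4. Cut $N$ into four equal quarters, and suppose that each is doubly standardized, for instance a $\pm1$ array with zero row and column sums. Let $\beta_j$ be $1$ on the left half and $-1$ on the right. Let $r_i$ take one value on the top half and another on the bottom, and put $X_{ij}=\beta_j+r_iN_{ij}$. Then $N$ itself is a solution.

Run Efron's algorithm, beginning with rows. (To begin with columns, transpose the example.) After each row step the two halves have the form

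$$\beta_j\sin\phi+N_{ij}\cos\phi\quad\text{(top)},\qquad-\beta_j\sin\psi+N_{ij}\cos\psi\quad\text{(bottom)},$$

with $|\phi|,|\psi|<\pi/2$. Indeed, the column step replaces the coefficients of $\beta_j$ by $\pm h$, where $h=(\sin\phi+\sin\psi)/2$, and divides all columns by the same number. The next row step then gives

$$\tan\phi_{\rm new}=h/\cos\phi,\qquad\tan\psi_{\rm new}=h/\cos\psi .$$

Once both angles are positive, their minimum never decreases.

As the top scale tends to 0 and the bottom scale to $\infty$, the initial angles tend to $(\pi/2,0)$. The recursion extends continuously to $\phi=\pi/2$. From that starting point $\phi$ stays fixed and $\tan\psi_{\rm new}=(1+\sin\psi)/(2\cos\psi)>\tan\psi$, so $\psi$ increases to $\pi/2$.

Given $\eta>0$, we can therefore choose positive scales, independent of $I$ and $J$, for which both cosines are below $\eta$ from some iteration on. Every later row-standardized iterate has correlation $(\cos\phi+\cos\psi)/2<\eta$ with $N$. These iterates are close to the rank one array $\pm\beta_j$, in which every row separates the two halves of the columns perfectly.

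The same bound holds for Gaussian $N$ as in Theorem 4.4, with probability tending to 1, at each *fixed* such iteration. The means and variances of all half rows and half columns tend uniformly to 0 and 1 in probability. Suppose an iterate differs from the form above by an array whose rows and columns have size $o_P(1)$, uniformly. Then the means and standard deviations used in the next step are uniformly within $o_P(1)$ of their values above, so the property passes to the next iterate. We make no claim about the limit of the iterates in the Gaussian case.

## 6. Topics for future study

Our existence proof rests on Brouwer's theorem and supplies no algorithm. We have not shown that the iteration of [3] converges under the hypotheses of Theorem 4.4(ii). Nor have we shown that the solution is then unique, although all solutions lie within $O(m^{-1/4})$ of one another. The restriction involving $m^{3/2}$ comes from an operator norm bound and may not be necessary.

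Missing entries, raised in [1] and allowed in [3], are another direction. The observed cells form a bipartite graph. A centered transform is the electrical current in that graph with sources $X_{ij}$ and resistances $\tau_i\gamma_j$, and alternating sums around cycles take the place of tetrads. It would be useful to know which patterns of observed cells still need only one exceptional row and one exceptional column.
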